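\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title{Volatility estimation under a non-autonomous drift:\\
Limits of optimality across observation frequencies}
\author{Claude}
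\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An It\^o process with state-dependent volatility, reflected in $[0,1]$, is observed over $N$ steps of length $\Delta\le1$. For a time-homogeneous Markov drift, Chorowski showed that a single spectral estimator is rate optimal at both high and low frequency. We determine what is possible when the drift is only bounded and adapted. If the volatility is $s$-H\"older with $s\ge1$ and bounded away from zero, and $N\Delta\ge C\log N$, the minimax $L^1$ rate in the interior is
\[
N^{-\frac{s}{2s+1}}+\Big(\frac{\Delta}{\log(e+N\Delta^{1+1/(2s)})}\Big)^{1/2}+\Delta^{\frac{s}{s+1}} .
\]
The last term comes from a failure of identification. The middle term is attained by counting unusually large increments. Where it dominates, we find the exact pointwise minimax constant, provided $s>1$ and $N$ is at most polynomial in $1/\Delta$. Finally, bounded drifts $b(t,x)$ of period $\Delta$ in time already exclude every polynomial rate at fixed $\Delta$.
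\end{abstract}

\noindent\textbf{MSC2020 subject classification:} Primary 62M05; Secondary 62G05, 62C20, 60J60.

\section{Introduction}

Suppose that the volatility function $\sigma$ of a scalar process is to be recovered from the sample
\[
X_0,X_\Delta,\dots,X_{N\Delta},\qquad T=N\Delta ,
\]
and that the drift is a nuisance. For a volatility of smoothness $s$, two rates are classical. If $T$ is fixed and $\Delta\to0$, local averages of squared increments converge at the optimal rate $N^{-s/(2s+1)}$, see \cite{FZ,Hoffmann,Jacod}. This rate persists for ergodic diffusions when $T\to\infty$ and $\Delta$ decreases fast enough, see \cite{CGR,HR}. If $\Delta$ is fixed, Gobet, Hoffmann and Rei\ss{} \cite{GHR} obtained the optimal rate $N^{-s/(2s+3)}$ from an eigenpair of the transition operator. Chorowski \cite{Ch} joined the two theories. For $s=1$ and a bounded measurable drift $b(X_t)$, his estimator attains $N^{-1/3}$ in the first regime and $N^{-1/5}$ in the second.

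The two regimes, however, ask different things of the nuisance. On a fixed horizon, Girsanov's theorem removes any bounded adapted drift. The spectral method needs a drift that depends on the current state alone. This raises the question of whether optimality across frequencies extends to the drifts that high-frequency methods tolerate.

We show that it does not, and we find the rate that replaces it, jointly in $N$ and $\Delta$. For bounded adapted drifts, the classical rate holds only up to horizons $T$ of order $\Delta^{-1/(2s)}$. After that, further data help only logarithmically, and the error never falls below the order $\Delta^{s/(s+1)}$. In the case $s=1$ of \cite{Ch} the rate is $N^{-1/3}+\Delta^{1/2}$. Up to a factor $N^{o(1)}$, this loss is already caused by deterministic, time-periodic drift functions.

The closest earlier construction is due to Brigo and Mercurio \cite{BM}. They produced processes with different volatilities and the same law on a time grid, using unbounded drifts. We are not aware of earlier minimax bounds, joint in $N$ and $\Delta$, for bounded adapted drifts.

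The rest of this section defines the estimator and states the results. Section \ref{sec:disc} relates them to earlier work. The upper bounds are proved in Section \ref{sec:upper}, and the lower bounds in Sections \ref{sec:feedback} and \ref{sec:seasonal}.

\subsection{Construction of the estimator}

As in \cite{Ch,GHR}, the process is reflected at $0$ and $1$. Fix $s\ge1$, $0<\sigma_-<\sigma_+$, $L,D>0$ and a compact interval $\II\subset(0,1)$ of positive length. Put $k=\lceil s\rceil$.

\begin{assumption}\label{as:sigma}
The volatility belongs to the class $\Sigma_s$ of $C^{k-1}$ functions $\sigma:[0,1]\to[\sigma_-,\sigma_+]$ with
\[
|\sigma^{(k-1)}(x)-\sigma^{(k-1)}(y)|\le L|x-y|^{s-k+1}.
\]
\end{assumption}

\begin{assumption}\label{as:X}
We have $0<\Delta\le1\le T$. On a filtered probability space with Brownian motion $W$,
\[
dX_t=b_t\,dt+\sigma(X_t)\,dW_t+dK_t,\qquad X_t\in[0,1].
\]
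Here $K$ is the Skorokhod reflection term, $b$ is progressively measurable with $|b_t|\le D$, and the law of $X_0$ is arbitrary.
\end{assumption}

Let $\mathcal P(\sigma)$ be the set of laws of such processes. We call $b$ a \emph{feedback drift} if, for some Borel function $b$,
\[
b_t=b(t-n\Delta,X_{n\Delta},X_t),\qquad n\Delta\le t<(n+1)\Delta .
\]
We call it \emph{seasonal} if this function does not depend on its middle argument. The minimax risk is
\[
\RR(N,\Delta)=\inf_{\hat\sigma}\ \sup_{\sigma\in\Sigma_s}\ \sup_{\P\in\mathcal P(\sigma)}\E\|\hat\sigma-\sigma\|_{L^1(\II)} .
\]
Restricting the supremum to seasonal or to feedback drifts defines $\RR_{\rm seas}\le\RR_{\rm fb}\le\RR$.

Unless stated otherwise, the constants $c,C>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $s,\sigma_\pm,L,D,\II$. We write $\varphi_t$ for the $N(0,t)$ density, $\varphi=\varphi_1$, and $\Pb=1-\Phi$ for the standard normal tail. Set
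\[
F_\sigma(x)=\int_0^x\frac{du}{\sigma(u)},\qquad M=N\Delta^{1+1/(2s)} .
\]

The probability of an increment larger than $\ell$, starting from $x$, is close to $\Pb\big((F_\sigma(x+\ell)-F_\sigma(x))/\sqrt\Delta\big)$. We estimate this probability locally, invert $\Pb$, and differentiate numerically.

\begin{defn}\label{def:fit}
Let $h>0$ and $0<\eta\le1/(2k)$. Define the windows $I_i=x+ih/k+[0,\eta h]$ for $0\le i<k$. Put $n_0=\lceil vN\eta h\rceil$, where $v$ is the constant of Lemma \ref{lem:visits}. Let $\mathcal N_i$ consist of the first $n_0$ indices $n<N$ with $X_{n\Delta}\in I_i$, or of all of them if there are fewer. The windows are \emph{filled} if $|\mathcal N_i|=n_0$ for all $i$. Write $\Av_i\xi=n_0^{-1}\sum_{n\in\mathcal N_i}\xi_n$.

If the windows are filled, the \emph{local fit} of responses $(\xi_n)$ at $x$ is $\hat p(x)=\hat P(x)$. Here $\hat P$ is the polynomial of degree less than $k$ with $\Av_i\hat P(X_{\cdot\Delta})=\Av_i\xi$ for all $i$.
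\end{defn}

The proof of Lemma \ref{lem:fit} shows that $\hat P$ exists and is unique. Let $a_0,\dots,a_{k-1}$ be the numbers such that $P'(0)=\sum_ja_j(P(j+1)-P(j))$ for all polynomials $P$ of degree at most $k$.

\begin{defn}\label{def:est}
Put
\[
z=1\vee\Big(\tfrac{\sigma_-}{2}\sqrt{\log(e+M)}\wedge\Delta^{-\frac{s-1}{2(s+1)}}\Big),\qquad \ell=z\sqrt\Delta,\qquad h=z^{-2}\big(N^{-\frac1{2s+1}}\vee\Delta^{\frac1{2s}}\big).
\]
Let $\hat p$ be the local fit of $\xi_n=\I(X_{(n+1)\Delta}-X_{n\Delta}>\ell)$ with $\eta=1/(2k)$. Define $1/\hat\sigma(x)$ as the point of $[1/\sigma_+,1/\sigma_-]$ nearest to
\[
\frac1z\sum_{j=0}^{k-1}a_j\Pb^{-1}\big(\hat p(x+j\ell)\big).
\]
If this expression is undefined, put $\hat\sigma(x)=\sigma_-$.
\end{defn}

\subsection{Convergence rate across frequencies}

Let
\[
\rho=N^{-\frac{s}{2s+1}}+\sqrt{\frac{\Delta}{\log(e+M)}}+\Delta^{\frac{s}{s+1}} .
\]

\begin{thm}\label{thm:rate}
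Under Assumptions \ref{as:sigma} and \ref{as:X},
\[
c\rho\le\RR_{\rm fb}(N,\Delta)\le\RR(N,\Delta)\le C\big(\rho+e^{-cT}\big).
\]
In particular, both risks are of order $\rho$ if $T\ge C\log N$. More precisely, for each $x\in\II$ there is an event $\mathcal R_x$ such that the estimator of Definition \ref{def:est} satisfies, uniformly in $\sigma$ and $\P$,
\begin{equation}\label{eq:pointwise}
\P(\mathcal R_x^c)\le Ce^{-cT},\qquad \E\big[\I_{\mathcal R_x}|\hat\sigma(x)-\sigma(x)|^2\big]\le C\rho^2 .
\end{equation}
\end{thm}

The term $e^{-cT}$ accounts for paths that spend too little time near $x$. It plays the role of the conditioning on the occupation density in \cite{Ch}. Since
\begin{equation}\label{eq:M}
N^{-\frac s{2s+1}}=\sqrt\Delta\,M^{-\frac s{2s+1}},
\end{equation}
$\rho$ has the classical order exactly when $M$ stays bounded. In the next regime we can also determine the constant.

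\begin{thm}\label{thm:const}
Under Assumptions \ref{as:sigma} and \ref{as:X}, let $s>1$ and $x\in\II$. If $\Delta\to0$, $M\to\infty$ and $\log N=O(\log(1/\Delta))$, then
\[
\inf_{\hat\sigma}\ \sup_{\sigma\in\Sigma_s}\ \sup_{\P\in\mathcal P(\sigma)}\E|\hat\sigma(x)-\sigma(x)|=(1+o(1))\,D\sqrt{\frac{\Delta}{2\log M}} .
\]
The same holds if the supremum is restricted to feedback drifts.
\end{thm}

The constant depends neither on $L$ nor on $\sigma_\pm$. The smoothness enters only through $M$.

\subsection{Low-frequency obstructions}

The third term of $\rho$ has a geometric explanation. An infinite sample determines the intrinsic distance $|F_\sigma(y)-F_\sigma(x)|$ up to an additive error of order $\Delta$, and in general no better. Let $Q_\tau$ be the time-$\Delta$ transition kernel of the reflected diffusion with volatility $\tau$ and drift $\tau\tau'/2$. For constant $\tau$ this is a reflected Brownian motion.

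\begin{thm}\label{thm:ident}
Let $\sigma,\tau\in\Sigma_s$ and $0<\Delta\le1$.
\begin{enumerate}
\item[(i)] If $(X_\Delta,X_{2\Delta})$ has the same law under an element of $\mathcal P(\sigma)$ and an element of $\mathcal P(\tau)$, then $\|F_\sigma-F_\tau\|_\infty\le C\Delta$.
\item[(ii)] For every $\kappa>0$ there is $c_\kappa>0$, independent of $\Delta,\sigma,\tau$, with the following property. If
\[
\|F_\sigma-F_\tau\|_\infty\le c_\kappa\Delta\qquad\text{and}\qquad\|(\sigma/\tau)'\|_\infty\le c_\kappa ,
\]
then there is a process with volatility $\sigma$ and a feedback drift satisfying $|b_t-\frac12\sigma\sigma'(X_t)|\le\kappa$ for which $(X_{n\Delta})$ is a Markov chain with kernel exactly $Q_\tau$.
\end{enumerate}
\end{thm}

Feedback drifts remember the last observation. The last result needs no memory: the process is a Markov diffusion.

\begin{thm}\label{thm:seas}
Under Assumptions \ref{as:sigma} and \ref{as:X}, for every $\delta>0$ there is $c_\delta>0$ such that
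\[
\RR_{\rm seas}(N,\Delta)\ge c_\delta\big(N^{-\frac s{2s+1}}+\Delta^{s/2}N^{-\delta}\big).
\]
\end{thm}

Thus no polynomial rate is possible for seasonal drifts at fixed $\Delta$, whatever the value of $s$. For $s=1$ and $T\ge C\log N$, Theorems \ref{thm:rate} and \ref{thm:seas} determine $\RR_{\rm seas}$ up to a factor $N^{o(1)}$.

\section{Discussion}\label{sec:disc}

\subsection{Connection to the spectral estimator}

The volatilities in our lower bounds can be taken arbitrarily close to a constant in Lipschitz norm. The bounds for $s=1$ therefore apply to the $H^1$ ball of \cite{Ch}. The low-frequency rate $N^{-1/5}$ proved there deteriorates to $N^{-o(1)}$ or worse for seasonal drifts. For feedback drifts, consistency is lost.

The second failure cannot be detected from the data. Section \ref{sub:lowrate} gives a process with non-constant volatility whose sample has exactly the law of a sampled stationary reflected Brownian motion. On these data, every estimator that is consistent in the model of \cite{Ch,GHR} converges to the wrong function.

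\subsection{Connection to the Florens-Zmirou estimator}

Let $\sigma$ be constant and $b_t=D\operatorname{sgn}(X_t-X_{n\Delta})$. Away from the boundary, It\^o's formula shows that the mean squared increment exceeds $\sigma^2\Delta$ by a term of order $\Delta^{3/2}$. The estimator of \cite{FZ} then has a bias of order $\sqrt\Delta$, so it is not rate optimal in the regime of Theorem \ref{thm:const}.

Large increments do better for the following reason. In one step, the drift moves the process by at most $D\Delta$. A quantile $\sigma z\sqrt\Delta$ of the increment therefore determines $\sigma$ up to $D\sqrt\Delta/z$. The largest quantile that can be estimated accurately enough has $z\approx\sqrt{2\log M}$. Theorem \ref{thm:const} says that no other feature of the data improves on this.

\subsection{Connection to earlier constructions}

Brigo and Mercurio \cite{BM} prescribe the marginal laws between two grid points, read off a drift from the Fokker--Planck equation, and restart at each grid point. We borrow this scheme. Their drift is unbounded in space and grows like the reciprocal of the time since the last grid point, so it puts no limit on the change of volatility. The new ingredient here is the flow (\ref{eq:flow}). It transports the perturbation along the rays $w/t=\text{const}$, which cancels the large term in the drift.

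The folding step uses the averaging of drifts known from Gy\"ongy \cite{Gy}. Lemma \ref{lem:dens} is a reflected version, without sharp constants, of the density bounds of Ba\~nos and Kr\"uhner \cite{BK}. The proof of Theorem \ref{thm:seas} combines the Bloch decomposition of periodic homogenization \cite{CV} with the moment method of parabolic control \cite{FR}.

\subsection{Extensions and limitations}

\paragraph{Synchronization.} The least favourable drifts are synchronized with the sampling grid. Our lower bounds do not cover random observation times.

\paragraph{Seasonal drifts.} We do not determine the exact order of $\RR_{\rm seas}$. In particular, we do not decide whether it tends to zero at fixed $\Delta$.

\paragraph{Adaptivity and boundaries.} The estimator uses the constants of the class. We do not treat adaptation, estimation at the boundary, or $s<1$.

\section{Analysis of the estimator}\label{sec:upper}

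\subsection{Preliminaries}

By interpolation, the functions in $\Sigma_s$ are uniformly bounded in $C^s$, and hence uniformly Lipschitz. Put $F=F_\sigma$, $\Lambda=F(1)\asymp1$ and $Y=F(X)$. By the It\^o--Tanaka formula, $Y$ is a reflected process on $[0,\Lambda]$ with
\begin{equation}\label{eq:lamperti}
dY_t=\beta_t\,dt+dW_t+d\tilde K_t,\qquad \beta_t=\frac{b_t}{\sigma(X_t)}-\frac{\sigma'(X_t)}2,\qquad|\beta_t|\le B\lesssim1 .
\end{equation}
The next two lemmas are proved in the Appendix.

\begin{lem}\label{lem:dens}
For $0<u\le4$, the conditional law of $X_{t+u}$ given $\F_t$ has a density on $[0,1]$ that is bounded above and below by constant multiples of
\[
y\mapsto u^{-1/2}\exp\big(-(F(y)-F(X_t))^2/(2u)\big).
\]
\end{lem}

\begin{lem}\label{lem:visits}
There is a constant $v>0$ such that, for every interval $I\subset[0,1]$,
\[
\P\big(\#\{n<N:X_{n\Delta}\in I\}<vN|I|\big)\le C\exp\big(-c(T\wedge N|I|)\big).
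\]
\end{lem}

We use the following standard facts on the normal tail and on $H=\varphi/\Pb=-(\log\Pb)'$:
\begin{equation}\label{eq:gauss}
\begin{gathered}
H(t)\asymp2+t\ \ (t\ge-1),\qquad H(t)/t\to1\ \ (t\to\infty),\\
\Pb(t)\gtrsim e^{-t^2},\qquad|\Pb^{(j)}(t)|\le C_j(1+|t|)^j\,\Pb(t).
\end{gathered}
\end{equation}

\begin{lem}\label{lem:fit}
Let $z\ge1$ and $z^2h\le1$. On $[x,x+h]$, let $p$ be a positive multiple of $\Pb(zf)$, where $f\asymp1$ and $\|f\|_{C^s}\lesssim1$.
\begin{enumerate}
\item[(a)] We have $|p(y)/p(x)-1|\lesssim z^2h$ on $[x,x+h]$.
\item[(b)] Let $\xi_n\in\{0,1\}$ be $\F_{(n+1)\Delta}$-measurable and let $\varepsilon\le1$. Suppose that
\[
\big|\E[\xi_n|\F_{n\Delta}]-p(X_{n\Delta})\big|\le\varepsilon p(x)\quad\text{whenever }X_{n\Delta}\in[x,x+h].
\]
Then there is a random variable $Z\ge0$ with $\E Z^2\lesssim(\eta Nh\,p(x))^{-1}$ such that, if the windows are filled,
\[
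\Big|\frac{\hat p(x)}{p(x)}-1\Big|\le(1+C\eta)\big(\varepsilon+C(z^2h)^s+Z\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
For $0\le t\le z^2h$ write $p(x+t/z^2)/p(x)=\Psi(\Gamma(t))$, where
\[
\Gamma(t)=z^2\big(f(x+t/z^2)-f(x)\big),\qquad\Psi(u)=\frac{\Pb(zf(x)+u/z)}{\Pb(zf(x))}.
\]
Since $s\ge1$ and $z\ge1$, the $C^s$ norm of $\Gamma$ is bounded. By (\ref{eq:gauss}), each derivative of $\Psi$ is bounded on bounded sets, uniformly in $z$. So $\Psi\circ\Gamma$ is bounded in $C^s$. This proves (a). It also shows that $|p-P_0|\lesssim(z^2h)^sp(x)$, where $P_0$ is the Taylor polynomial of $p$ at $x$ of degree $k-1$.

Suppose that the windows are filled, and let $P$ be a polynomial of degree less than $k$. By the intermediate value theorem, $\Av_iP(X_{\cdot\Delta})=P(y_i)$ for some $y_i\in I_i$. The points $y_i$ are $h/(2k)$-separated. Lagrange interpolation therefore gives $|P'|\le Ch^{-1}\max_i|P(y_i)|$ on $[x,x+h]$. Since $|y_0-x|\le\eta h$,
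\[
|P(x)|\le(1+C\eta)\max_i|\Av_iP(X_{\cdot\Delta})| .
\]
Also, $P=0$ if all its averages vanish, so $\hat P$ is well defined.

Apply the inequality to $\hat P-P_0$. This gives the bound in (b) with
\[
Z=p(x)^{-1}\max_i\big|\Av_i\big(\xi_\cdot-\E[\xi_\cdot|\F_{\cdot\Delta}]\big)\big| .
\]
The event $\{n\in\mathcal N_i\}$ belongs to $\F_{n\Delta}$, and at most $n_0$ of these events occur. On each of them $\xi_n$ has conditional variance $\lesssim p(x)$. Orthogonality of martingale increments gives $\E Z^2\lesssim(n_0p(x))^{-1}$.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm:rate}}

The loss is bounded, so it suffices to prove (\ref{eq:pointwise}) for $\Delta$ below a small constant. Put $h_0=z^2h$. Then $\ell\le\Delta^{1/(s+1)}$ is small, and so is $h_0$, because $N\ge1/\Delta$. Moreover,
\[
h\ge\Delta^{\frac1{2s}+\frac{s-1}{s+1}}\ge\Delta .
\]
Let $\mathcal R_x$ be the event that the windows at all the points $x+j\ell$, $0\le j<k$, are filled. Lemma \ref{lem:visits} gives $\P(\mathcal R_x^c)\le Ce^{-cT}$.

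\emph{Step 1. The regression function.} Fix one of these points and call it $x'$. Put
\[
\zeta(y)=\frac{F(y+\ell)-F(y)}{\sqrt\Delta}=z\int_0^1\frac{du}{\sigma(y+u\ell)},\qquad p=\Pb(\zeta).
\]
Condition on $\F_{n\Delta}$, with $X_{n\Delta}=y\in[x',x'+h]$. Outside an event of probability $Ce^{-c/\Delta}$, there is no reflection during the next step. By (\ref{eq:lamperti}),
\[
\Pb(\zeta(y)+B\sqrt\Delta)-Ce^{-c/\Delta}\le\E[\xi_n|\F_{n\Delta}]\le\Pb(\zeta(y)-B\sqrt\Delta)+Ce^{-c/\Delta}.
\]
By (\ref{eq:gauss}), $\Pb(\zeta\pm B\sqrt\Delta)=p\,(1+O(\ell))$ and $p\gtrsim\exp(-z^2/\sigma_-^2)$. As $z^2=\ell^2/\Delta$ and $\ell$ is small, $e^{-c/\Delta}\lesssim\ell\,p(x')$. Hence Lemma \ref{lem:fit} applies with $\varepsilon\lesssim\ell$.

The choice of $z$ gives $p(x')\gtrsim(e+M)^{-1/4}$. Thus $\E Z^2\lesssim z^2(e+M)^{1/4}/(Nh_0)$. If $M\le1$, this is $\lesssim N^{-2s/(2s+1)}$. If $M>1$, then $Nh_0=M/\Delta$, and it is $\lesssim\Delta/\log(e+M)$. In both cases
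\begin{equation}\label{eq:Z}
\E Z^2\lesssim\rho^2 .
\end{equation}

\emph{Step 2. Inversion.} Let $Z$ now denote the maximum over the $k$ points $x'$, so that (\ref{eq:Z}) still holds. Work on $\mathcal R_x\cap\{Z\le c\}$ with $c$ small. There $|\hat p(x')/p(x')-1|\le1/2$. Since $p\le1/2$, the number $\hat\zeta=\Pb^{-1}(\hat p(x'))$ is defined and exceeds $-1$. Integrating $H$ between $\zeta(x')$ and $\hat\zeta$, and using (\ref{eq:gauss}), gives
\[
z\,|\hat\zeta-\zeta(x')|\lesssim\Big|\log\frac{\hat p(x')}{p(x')}\Big|\lesssim\ell+h_0^s+Z .
\]
By Taylor's formula for $F\in C^{s+1}$, we have $z^{-1}\sum_ja_j\zeta(x+j\ell)=1/\sigma(x)+O(\ell^s)$. Therefore
\[
|\hat\sigma(x)-\sigma(x)|\lesssim\ell^s+\frac{\ell+h_0^s+Z}{z^2}\lesssim\Delta^{\frac s{s+1}}+\frac{\sqrt\Delta}z+N^{-\frac s{2s+1}}+Z\lesssim\rho+Z .
\]
Finally, $\P(Z>c)\lesssim\rho^2$ by (\ref{eq:Z}). This proves (\ref{eq:pointwise}). Integration over $\II$ gives the bound on $\RR$. \qed

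\subsection{Proof of the upper bound in Theorem \ref{thm:const}}

Fix a small $\eta>0$. In this proof the $O$ and $o$ terms may depend on $\eta$, and they are uniform in $\sigma$ and $\P$. Events of probability $O(\Delta^{3/4})$ are negligible, since the loss is bounded and $\log M=O(\log(1/\Delta))$.

\emph{Step 1. The estimator.} Let $\tilde\sigma$ be the estimator of Definition \ref{def:est} at $x$, computed from the first half of the sample. We have $\rho^2\lesssim\Delta$ and $T\ge\Delta^{-1/(2s)}$. So (\ref{eq:pointwise}) gives $|\tilde\sigma/\sigma(x)-1|\le\eta$ outside an event of probability $O(\Delta)$. We condition on the past at the end of the first half and assume this inequality. Put
\[
\ell=(1-2\eta)\tilde\sigma\sqrt{2\Delta\log M},\qquad h=\frac{\Delta^{1/(2s)}}{\log M},\qquad\zeta(y)=\frac{\ell}{\sigma(y)\sqrt\Delta},\qquad p=2\Pb(\zeta).
\]
Then $\zeta_0=\zeta(x)$ satisfies
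\begin{equation}\label{eq:zeta0}
1-3\eta\le\zeta_0/\sqrt{2\log M}\le1-\eta .
\end{equation}
Let $\hat p(x)$ be the local fit of $\xi_n=\I(|X_{(n+1)\Delta}-X_{n\Delta}|>\ell)$ on the second half of the sample. Put $\hat\zeta=\Pb^{-1}(\hat p(x)/2)$. We estimate $\sigma(x)$ by the point $\sigma^*$ of $[\sigma_-,\sigma_+]$ nearest to $\ell/(\hat\zeta\sqrt\Delta)$, and by $\sigma_-$ if this is undefined.

\emph{Step 2. The bias.} Let $X_{n\Delta}=y\in[x,x+h]$. Outside an event of conditional probability $C\exp(-c\Delta^{-1/2})$, the path stays within $\Delta^{1/4}$ of $y$ during the next step. Since $s>1$, the derivatives $\sigma'$ are equicontinuous. Along such a path,
\[
|\beta_t+\sigma'(x)/2|\le B_0,\qquad B_0=D/\sigma(x)+o(1).
\]
Since $\ell^{1+(s\wedge2)}=o(\Delta)$,
\[
|F(y\pm\ell)-F(y)|=\ell/\sigma(y)\pm F''(y)\ell^2/2+o(\Delta).
\]
Put $\alpha=(F''(y)\ell^2+\sigma'(x)\Delta)/(2\sqrt\Delta)=O(\sqrt\Delta\log M)$, and absorb the last remainder in $B_0$. Up to the exceptional probability, $\E[\xi_n|\F_{n\Delta}]$ lies between the two numbers
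\[
\Pb\big(\zeta(y)+\alpha\pm B_0\sqrt\Delta\big)+\Pb\big(\zeta(y)-\alpha\pm B_0\sqrt\Delta\big).
\]
Expand at $\zeta(y)$. The terms linear in $\alpha$ cancel. The second order remainder and the exceptional probability are both $o(\sqrt\Delta\,p(x))$. By (\ref{eq:gauss}) and part (a) of Lemma \ref{lem:fit}, part (b) applies with $z=\sqrt{\log M}$ and
\[
\varepsilon=(1+o(1))\,D\zeta_0\sqrt\Delta/\sigma(x).
\]

\emph{Step 3. Conclusion.} We have $(z^2h)^s=\sqrt\Delta=o(\varepsilon)$. By (\ref{eq:zeta0}),
\[
\E Z^2=O\big(\Delta(\log M)^{3/2}M^{(1-\eta)^2-1}\big)=o(\Delta).
\]
So, outside a negligible event, $Z\le\Delta^{1/8}$ and, by Lemma \ref{lem:visits}, the windows are filled. Then $\hat p(x)/p(x)=1+o(1)$. Since $H(t)/t\to1$,
\[
|\sigma^*-\sigma(x)|\le(1+o(1))\frac{\sigma(x)}{\zeta_0}|\hat\zeta-\zeta_0|\le(1+o(1))\frac{\sigma(x)}{\zeta_0^2}\Big|\frac{\hat p(x)}{p(x)}-1\Big| .
\]
Up to negligible terms, the conditional risk is therefore at most $(1+C\eta+o(1))D\sqrt\Delta/\zeta_0$. Use (\ref{eq:zeta0}) and let $\eta\downarrow0$. \qed

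\section{Feedback drift analysis}\label{sec:feedback}

\subsection{Steering the transition law}\label{sub:steer}

Let $\sigma,\tau\in\Sigma_s$ satisfy $\gamma:=\|\sigma/\tau-1\|_\infty\le1/2$. Extend both to even $2$-periodic functions, so that $F_\sigma$ and $F_\tau$ become increasing bijections of $\R$. Let $\Pi:\R\to[0,\Lambda]$ be the folding map, that is, the even $2\Lambda$-periodic extension of the identity. Put $G=(F_\tau-F_\sigma)\circ F_\sigma^{-1}$. Then
\[
\|G'\|_\infty=\gamma,\qquad\|G''\|_\infty\le\sigma_+\|(\sigma/\tau)'\|_\infty .
\]
For a starting point $x\in[0,1]$ put $y_0=F_\sigma(x)$ and
\[
g(w)=G(y_0+w)-G(y_0),\qquad r^g(w)=\varphi_\Delta(w+g(w))\,(1+g'(w)).
\]
The image of the $\tau$-diffusion under $F_\tau$ is a folded Brownian motion, and $F_\tau(F_\sigma^{-1}(y_0+w))=F_\tau(x)+w+g(w)$. It follows that
\begin{equation}\label{eq:target}
\text{if $w$ has density $r^g$, then }F_\sigma^{-1}(\Pi(y_0+w))\text{ has law }Q_\tau(x,\cdot).
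\end{equation}
The next lemma, proved in the Appendix, turns a flow of densities into a process.

\begin{lem}\label{lem:real}
Let $\bar\beta(t,y_0,y)$ be bounded and Borel. Suppose that for each $y_0\in[0,\Lambda]$ there are probability densities $(q_t)_{0<t\le\Delta}$ on $[0,\Lambda]$ such that
\begin{equation}\label{eq:FP}
\int fq_t=f(y_0)+\int_0^t\!\!\int\Big(\frac12f''+\bar\beta(u,y_0,\cdot)f'\Big)q_u\,du
\end{equation}
for all smooth, even, $2\Lambda$-periodic $f$. Then there is a process $X$ with volatility $\sigma$ and a feedback drift satisfying $|b_t-\frac12\sigma\sigma'(X_t)|\le\sigma(X_t)\|\bar\beta\|_\infty$, for which $(F_\sigma(X_{n\Delta}))$ is a Markov chain with transition density $q_\Delta$.
\end{lem}

For $\ell>0$ and $0<\delta\le1/2$, put $\omega=\sup\{|G(y)-G(y')|:|y-y'|\le(1+\delta)\ell\}$ and
\[
B_*=\frac1{1-\gamma}\Big[\Big(\frac1{1-\delta}+\gamma\Big)\frac\omega\Delta+\frac{2\ell\gamma^2}\Delta+\frac{\|G''\|_\infty}{2\delta}+\frac\gamma{2\delta^2\ell}\Big].
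\]

\begin{prop}\label{prop:steer}
There is a process with volatility $\sigma$ and a feedback drift satisfying $|b_t-\frac12\sigma\sigma'(X_t)|\le\sigma(X_t)B_*$ such that $(X_{n\Delta})$ is a Markov chain with the following property. If $\tilde Q$ is its kernel, both Kullback--Leibler divergences between $\tilde Q(x,\cdot)$ and $Q_\tau(x,\cdot)$ are at most
\begin{equation}\label{eq:KL}
C\gamma^2\int_{z_x}^\infty(1+u^4)e^{-(1-\gamma)^2u^2/2}\,du,\qquad z_x=\frac{\ell\vee\big(\operatorname{dist}(x,\{\sigma\ne\tau\})/\sigma_+\big)}{\sqrt\Delta}.
\end{equation}
For the drift $b_t=\frac12\sigma\sigma'(X_t)$, the bound (\ref{eq:KL}) holds with $\ell=0$.
\end{prop}

\begin{proof}
\emph{Step 1. Truncation.} Let
\[
g_\ell(w)=\frac1{\delta\ell}\int_\ell^{(1+\delta)\ell}g\big((-u)\vee(w\wedge u)\big)\,du .
\]
Then $g_\ell=g$ on $[-\ell,\ell]$. The derivative $g_\ell'$ is $g'$ times a piecewise linear cut-off that vanishes for $|w|\ge(1+\delta)\ell$. Hence
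\[
\|g_\ell\|_\infty\le\omega,\qquad\|g_\ell'\|_\infty\le\gamma,\qquad\|g_\ell''\|_\infty\le\|G''\|_\infty+\gamma/(\delta\ell).
\]

\emph{Step 2. The flow.} For $0<t\le\Delta$ put $u=t/\Delta$ and $\theta(u)=(u-\delta)_+/(1-\delta)\le u$. Define
\begin{equation}\label{eq:flow}
A_t(w)=w+\theta(u)\,g_\ell(w/u),\qquad R_t(w)=\Phi\big(A_t(w)/\sqrt t\big),\qquad r_t=R_t' .
\end{equation}
With $e=A_t'-1=(\theta/u)g_\ell'(w/u)$ we have $|e|\le\gamma$. So $r_t$ is a positive probability density with Gaussian tails. It equals $\varphi_t$ for $t\le\delta\Delta$, and $r_\Delta=r^{g_\ell}$.

Define $\beta(t,w)$ by $\partial_tR=\frac12r'-\beta r$. We have
\[
\frac{r'}r=\frac{A''}{A'}-\frac{AA'}t,\qquad\frac{\partial_tR}r=\frac{\partial_tA-A/(2t)}{A'},\qquad\partial_tA=\frac{\theta'g_\ell}\Delta-\frac{we}t .
\]
The terms $we/t$ cancel, and we obtain
\[
A'\beta=\frac{A''}2-\frac{\theta'g_\ell}\Delta-\frac{\theta g_\ell\,e}t-\frac{Ae^2}{2t}.
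\]
Here $|A''|\le\|g_\ell''\|_\infty/\delta$, $|\theta'|\le1/(1-\delta)$ and $\theta/t\le1/\Delta$. In the last term, $|A|\le3|w|/2$, and $e=0$ unless $|w|/t\le3\ell/(2\Delta)$. Thus $|\beta|\le B_*$.

\emph{Step 3. Folding.} Define, with sums over all $w$ such that $\Pi(y_0+w)=y$,
\[
q_t(y)=\sum r_t(w),\qquad\bar\beta(t,y_0,y)=\frac1{q_t(y)}\sum\Pi'(y_0+w)\beta(t,w)r_t(w).
\]
Then $|\bar\beta|\le B_*$, and $\bar\beta$ is jointly Borel once a Borel version of $G''$ is fixed. Multiplying $\partial_tR=\frac12r'-\beta r$ by $f'(y_0+w)$ and integrating by parts gives (\ref{eq:FP}). Lemma \ref{lem:real} now provides the process.

\emph{Step 4. The divergence.} By (\ref{eq:target}) and the data processing inequality, it suffices to compare $r^g$ with $r^{g_\ell}$. These densities agree for $|w|<z_x\sqrt\Delta$. Both are at most $\frac32\varphi_\Delta((1-\gamma)w)$, and
\[
|\log(r^g/r^{g_\ell})|\lesssim\gamma(1+w^2/\Delta).
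\]
For positive densities, $\KL(p\|q)\le\frac12\int(p\vee q)\log^2(p/q)$, because $e^{-u}-1+u\le\frac12u^2(1\vee e^{-u})$. This gives (\ref{eq:KL}). For $\ell=0$, take $g_\ell=0$ and $\beta=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ident}}

(i) By Lemma \ref{lem:dens}, $X_\Delta$ has a positive density. The conditional density of $X_{2\Delta}$ given $X_\Delta$ obeys the bounds of that lemma for both $\sigma$ and $\tau$. Hence
\[
\big|(F_\sigma(y)-F_\sigma(x))^2-(F_\tau(y)-F_\tau(x))^2\big|\lesssim\Delta
\]
for almost all $x,y$, and by continuity for all of them. So $F_\sigma-F_\tau$ changes by $O(\Delta)$ between any two points at distance at least $1/2$. It vanishes at $0$, and every point can be reached from $0$ in at most two such steps.

(ii) Take $\delta=1/2$ and a large constant $\ell\ge1$, to be chosen below. Let $c_\kappa\le1$ be small. On $[0,\Lambda]$ we have $|G|\le c_\kappa\Delta$ and $|G''|\le\sigma_+c_\kappa$. Taylor's formula with step $\Lambda\sqrt\Delta/2$ gives $\gamma\lesssim c_\kappa\sqrt\Delta$. Since $G$ is odd and $G(y+2\Lambda)=G(y)+2G(\Lambda)$, we also have $\omega\lesssim\ell c_\kappa\Delta$. Therefore $B_*\lesssim\ell c_\kappa$.

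It remains to remove the truncation error. Let $q_t$ and $\bar\beta$ be as in Step 3 above, and let $E$ be the fold of $r^g-r^{g_\ell}$. Then $\int_0^\Lambda E=0$, and $q_\Delta+E$ is the required transition density by (\ref{eq:target}).

The function $r^g-r^{g_\ell}$ is Lipschitz and vanishes on $[-\ell,\ell]$. Both it and its derivative are $\lesssim\Delta^{-1}e^{-w^2/(10\Delta)}$ in absolute value. Also, $q_t(y)\ge r_t(y-y_0)\ge\frac12\varphi_t(3\Lambda/2)$. With constants independent of $\ell$ and $c_\kappa$, it follows that
\begin{equation}\label{eq:E}
|E|+|E'|\lesssim\Delta^{-1}e^{-\ell^2/(20\Delta)},\qquad q_t\gtrsim e^{-9\Lambda^2/(4\Delta)}\quad(\Delta/2\le t\le\Delta).
\end{equation}
With $\theta=\theta(t/\Delta)$ as before, put
\[
\tilde q_t=q_t+\theta E,\qquad j_t(y)=\frac\theta2E'(y)-\frac{\theta'}\Delta\int_0^yE,\qquad\tilde\beta=\frac{\bar\beta q_t+j_t}{\tilde q_t}.
\]
Both corrections vanish for $t<\Delta/2$. By (\ref{eq:E}), we can fix $\ell$, independently of $\Delta\le1$, so that $|\theta E|\le q_t/2$ and $|j_t|\le\kappa q_t/(4\sigma_+)$. Then choose $c_\kappa$ so that $B_*\le\kappa/(4\sigma_+)$. Now $\tilde q_t$ is a probability density and $|\tilde\beta|\le\kappa/\sigma_+$.

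Since $f'(0)=f'(\Lambda)=0$ and $\int_0^\Lambda E=0$, integration by parts gives
\[
\int\Big(\frac12f''\theta E+f'j_t\Big)=\frac{\theta'}\Delta\int fE=\frac d{dt}\int f\theta E .
\]
So $(\tilde q,\tilde\beta)$ satisfies (\ref{eq:FP}), and Lemma \ref{lem:real} completes the proof. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:rate}}\label{sub:lowrate}

Let $\tau\equiv\sigma_0=(\sigma_-+\sigma_+)/2$, and let $X_0$ be uniform under all hypotheses. Write $\P_0$ for the law of the sample of the stationary reflected Brownian motion with volatility $\sigma_0$. In each step, $c_0$ is a sufficiently small constant.

\emph{Step 1. The third term.} Put $h=\Delta^{1/(s+1)}$ and
\[
1/\sigma(x)=1/\sigma_0+c_0h^s\cos(x/h).
\]
Then $\sigma\in\Sigma_s$, $\|\sigma'\|_\infty\lesssim c_0$ and $\|F_\sigma-F_\tau\|_\infty\le c_0\Delta$. By Theorem \ref{thm:ident}(ii) with $\kappa=D/2$, there is a feedback drift bounded by $D$ under which the sample has law $\P_0$. Since $\|\sigma-\sigma_0\|_{L^1(\II)}\gtrsim c_0h^s$, we get $\RR_{\rm fb}\gtrsim\Delta^{s/(s+1)}$.

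\emph{Step 2. The first term.} Fix a smooth $\psi\not\equiv0$ supported in $(0,1)$. For $J\ge8$, $\varepsilon\le c_0J^{-s}$ and $\vartheta\in\{0,1\}^J$, put
\[
\sigma_\vartheta(x)=\sigma_0+\varepsilon\sum_{j=0}^{J-1}\vartheta_j\psi(Jx-j).
\]
Then $\sigma_\vartheta\in\Sigma_s$, $\|\sigma_\vartheta'\|_\infty\lesssim c_0$ and $\gamma\lesssim\varepsilon$. We use the Varshamov--Gilbert bound and Fano's method \cite[Lemma 2.9, Theorem 2.5]{Ts} in the following form. If admissible drifts can be chosen so that the laws of the sample satisfy $\KL(\P_\vartheta\|\P_0)\le J(\log2)/80$ for all $\vartheta$, then the minimax risk is $\gtrsim\varepsilon$. To make the hypotheses differ on $\II$, we first map the perturbation affinely from $[0,1]$ onto $\II$, which changes only constants.

Take $J=\lceil8N^{1/(2s+1)}\rceil$, $\varepsilon=c_0J^{-s}$ and the drift $\sigma_\vartheta\sigma_\vartheta'/2$. By the chain rule and (\ref{eq:KL}) with $\ell=0$, the divergence is $\lesssim N\varepsilon^2\lesssim c_0^2J$. These drifts are time-homogeneous, so
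\begin{equation}\label{eq:first}
\RR_{\rm fb}\ge\RR_{\rm seas}\gtrsim N^{-\frac s{2s+1}} .
\end{equation}

\emph{Step 3. The second term.} By (\ref{eq:M}) we may assume $M\ge1$. In the family of Step 2, take
\[
z=4\sqrt{\log(e+M)},\qquad J=\lceil8\Delta^{-1/(2s)}\rceil,\qquad\varepsilon=c_0J^{-s}/z\asymp c_0\sqrt\Delta/z .
\]
Apply Proposition \ref{prop:steer} with $\ell=z\sqrt\Delta$ and $\delta=1/2$. Since $\omega\le2\gamma\ell\lesssim c_0\Delta$, we have $B_*\lesssim c_0$. The drifts are therefore bounded by $D$. By (\ref{eq:KL}),
\[
\KL(\P_\vartheta\|\P_0)\lesssim N\varepsilon^2z^3e^{-z^2/8}\lesssim c_0^2N\Delta/M\le c_0^2J .
\]
Hence $\RR_{\rm fb}\gtrsim\sqrt{\Delta/\log(e+M)}$. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:const}}

Keep $\sigma_0$ and $\P_0$ as above, and fix $0<\delta<1/4$. Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le1=\psi(0)$. Put
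\[
z=(1+\delta)\sqrt{2\log M},\qquad\ell=z\sqrt\Delta,\qquad h=\Delta^{\frac1{2s}},\qquad\varepsilon=(1-3\delta)D\sqrt\Delta/z ,
\]
and $\sigma^\pm=\sigma_0\pm\varepsilon\psi((\cdot-x)/h)$. Since $\varepsilon/h^s\to0$, eventually $\sigma^\pm\in\Sigma_s$. Also $\|(\sigma^\pm)'\|_\infty\to0$.

Apply Proposition \ref{prop:steer} with $\tau\equiv\sigma_0$. Here $\gamma=\varepsilon/\sigma_0\to0$, $\omega\le(1+\delta)\gamma\ell$ and $\gamma/\ell=O(z^{-2})$. So the drifts satisfy
\[
|b_t|\le\frac{(1+\delta)(1-3\delta)}{1-\delta}D+o(1),
\]
which is eventually less than $D$.

Let $\P_\pm$ be the laws of the two samples, with $X_0$ uniform. Under $\P_0$ each observation is uniform, so we integrate (\ref{eq:KL}) over the starting point. The points within $h+\sigma_+\ell\lesssim h$ of $x$ contribute $O(h\gamma^2z^3e^{-(1-\gamma)^2z^2/2})$. The other points contribute at most the same order with $\sqrt\Delta\le h$ in place of $h$. Since $Nh\gamma^2\lesssim M$,
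\[
\KL(\P_0\|\P_\pm)\lesssim z^3M^{1-(1-\gamma)^2(1+\delta)^2}\to0 .
\]
By Pinsker's inequality, $\|\P_+-\P_-\|_{TV}\to0$. For any estimator,
\[
\E_+|\hat\sigma(x)-\sigma^+(x)|+\E_-|\hat\sigma(x)-\sigma^-(x)|\ge2\varepsilon\big(1-\|\P_+-\P_-\|_{TV}\big).
\]
The minimax risk is thus at least $(1-o(1))\varepsilon$. Let $\delta\downarrow0$. \qed

\section{Seasonal drift analysis}\label{sec:seasonal}

We use a volatility that oscillates on a scale much finer than $\sqrt\Delta$. The transition density then reveals the phase of the oscillation only through short time layers at the two ends of a step. A drift acting in these layers hides the phase to any prescribed order.

\subsection{Hiding the phase}

We work in rescaled variables and put $a(y)=1+\varepsilon\cos y$.

\begin{prop}\label{prop:phase}
For each integer $m\ge2$ there are $C_m,\varepsilon_m>0$ with the following property. For $0\le\varepsilon\le\varepsilon_m$ and $S\ge3$, there is a smooth function $\beta(t,y)$ on $[0,S]\times\R$ that is odd and $2\pi$-periodic in $y$ and satisfies $|\beta|\le C_m\varepsilon$. For every integer $J\ge1$, the transition density $p$ over $[0,S]$ of the diffusion on $\R/2\pi J\Z$ with generator $\frac12a\partial^2+\beta\partial$ satisfies
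\[
\sup_{y,y'}|p(y,y')-p(y+\pi,y'+\pi)|\le C_m\big(\varepsilon^m+S^{-m/2}\big).
\]
\end{prop}

\begin{proof}
Constants in this proof depend only on $m$. The drift vanishes on $[1,S-1]$. On each of the layers $[0,1]$ and $[S-1,S]$ it has the form $\sum_{n=1}^{m-1}\varepsilon^n\beta_n$. Here $\beta_n$ is a real sine polynomial in $y$ of degree at most $n$. Its coefficients are smooth functions of time, compactly supported inside the layer. Up to a shift of time, they do not depend on $S$ or $\varepsilon$.

\emph{Step 1. Bloch decomposition.} Let $\T=\R/2\pi\Z$ and $\nabla_\xi=\partial+i\xi$. On functions $e^{i\xi y}f(y)$ with $f$ defined on $\T$, the generator acts as $f\mapsto\frac12a\nabla_\xi^2f+\beta\nabla_\xi f$. The transition operator therefore acts as
\[
U_\xi\,e^{(S-2)\mathcal L_\xi}\,V_\xi,\qquad\mathcal L_\xi=\tfrac12a\nabla_\xi^2 ,
\]
where $U_\xi$ and $V_\xi$ correspond to the first and the last layer. If $p_\xi$ is the kernel of this operator on $\T$, discrete Fourier inversion gives
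\begin{equation}\label{eq:bloch}
p(y,y')=\frac1J\sum_{\xi\in J^{-1}\Z\cap(-1/2,1/2]}e^{i\xi(y-y')}p_\xi(y,y').
\end{equation}
The kernels of $U_\xi$, $V_\xi$ and $e^{\mathcal L_\xi/2}$ are uniformly bounded, being dominated by the transition densities at $\xi=0$.

The operator $-\mathcal L_\xi$ is self-adjoint in $L^2(\T,dy/a)$, with form $\frac12\int|\nabla_\xi f|^2$. By the min--max principle, its ordered eigenvalues lie within a factor $1\pm\varepsilon$ of the ordered numbers $(j+\xi)^2/2$, $j\in\Z$. Let $\varepsilon\le1/10$. For $1/4\le|\xi|\le1/2$, all eigenvalues exceed $1/40$, so $p_\xi=O(e^{-S/40})$.

For $|\xi|\le1/4$, the lowest eigenvalue $\lambda\ge\xi^2/4$ is simple, and the others exceed $1/4$. Let $\chi$ be its eigenfunction, normalized to have mean one. For small $|\varepsilon|$, it is smooth in $(\varepsilon,\xi,y)$, by perturbation theory for a simple isolated eigenvalue \cite[Chapter VII]{Kato} and elliptic regularity. The spectral theorem gives, uniformly in $y,y'$,
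\begin{equation}\label{eq:rankone}
p_\xi(y,y')=\frac{e^{-\lambda(S-2)}}{\int|\chi|^2/a}\;(U_\xi\chi)(y)\;\overline{(V_\xi^*(\chi/a))(y')}+O(e^{-S/40}),
\end{equation}
where the adjoint is taken in $L^2(\T,dy)$.

We will choose the $\beta_n$ so that $U_\xi\chi$ and $V_\xi^*(\chi/a)$ are constant on $\T$ up to $O(\varepsilon^m+|\xi|^m)$. Then (\ref{eq:rankone}) gives
\[
|p_\xi(y,y')-p_\xi(y+\pi,y'+\pi)|\lesssim e^{-\xi^2S/12}(\varepsilon^m+|\xi|^m)+e^{-S/40}\lesssim\varepsilon^m+S^{-m/2},
\]
and the claim follows from (\ref{eq:bloch}).

\emph{Step 2. The first layer.} We have $U_\xi\chi=f(1)$, where
\[
\partial_uf=\tfrac12a\nabla_\xi^2f+\beta(1-u,\cdot)\nabla_\xi f,\qquad f(0)=\chi .
\]
This equation is uniformly parabolic with smooth data, so $f$ depends smoothly on $(\varepsilon,\xi)$. Write $f=\sum_{n<m}\varepsilon^nf_n+O(\varepsilon^m)$, where $f_0=e^{-\xi^2u/2}$.

The operator $\nabla_\xi^2+\xi^2$ multiplies $e^{ijy}$ by $-j(j+2\xi)$, which is non-zero for $j\ne0$. By induction, the coefficient of $\varepsilon^n$ in $\chi$ is a trigonometric polynomial of degree at most $n$. The same is then true of $f_n$. Let $f_{n,j}(\xi)$ be the coefficient of $e^{ijy}$ in $f_n(1)$. These functions have three properties.
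\begin{itemize}
\item They are real, because the problem is invariant under $f(y)\mapsto\overline{f(-y)}$.
\item They satisfy $f_{n,-j}(\xi)=f_{n,j}(-\xi)$, because conjugation replaces $\xi$ by $-\xi$.
\item They vanish at $\xi=0$ for $n\ge1$, because then $f\equiv1$.
\end{itemize}
It is therefore enough to arrange that $f_{n,j}(\xi)=O(|\xi|^m)$ for $1\le j\le n<m$.

Suppose that $\beta_1,\dots,\beta_{n-1}$ have been chosen, and write $\beta_n(1-u,y)=\sum_{j=1}^nc_j(u)\sin jy$. This term does not affect $f_0,\dots,f_{n-1}$. It enters the equation for $f_n$ only through the source $i\xi\beta_nf_0$. By Duhamel's formula, it adds to $f_{n,j}(\xi)$ the quantity
\begin{equation}\label{eq:moment}
\frac\xi2\,e^{-\xi^2/2}\int_0^1c_j(u)\,e^{-(j^2/2+j\xi)(1-u)}\,du .
\end{equation}
The functions $(1-u)^le^{-j^2(1-u)/2}$, $0\le l<m$, are linearly independent. So a real $c_j\in C_c^\infty(0,1)$ can give the integral any prescribed real Taylor coefficients at $\xi=0$ up to order $m-1$. The rest of $f_{n,j}$ is real, smooth and zero at $\xi=0$. It can therefore be cancelled up to $O(|\xi|^m)$.

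\emph{Step 3. The last layer.} We have $V_\xi^*(\chi/a)=f(1)$, where now
\[
\partial_uf=\tfrac12\nabla_\xi^2(af)-\nabla_\xi\big(\beta(S-1+u,\cdot)f\big),\qquad f(0)=\chi/a .
\]
The expansion and the first two properties in Step 2 are unchanged. Write $\beta_n(S-1+u,y)=\sum_jc_j(u)\sin jy$. The source is $-\nabla_\xi(\beta_nf_0)$, so the factor $\xi/2$ in (\ref{eq:moment}) becomes $-(j+\xi)/2$. This factor does not vanish at $\xi=0$, so the third property is not needed. The same induction applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:seas}}

The first term is (\ref{eq:first}). For the second, constants may depend on $\delta$. Choose $m\ge2$ with $(m-1)\delta/s\ge3/2$. For a large $C_0$ and a small $c_0$, put
\[
J=\lceil C_0\Delta^{-1/2}N^{\delta/s}\rceil,\qquad\varepsilon=c_0J^{-s},\qquad S=(\sigma_0\pi J)^2\Delta\ge3 .
\]
With $\beta$ from Proposition \ref{prop:phase}, define for $\iota\in\{0,1\}$ and $0\le t<\Delta$
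\[
\sigma^{(\iota)}(x)=\sigma_0\sqrt{a(\pi Jx+\iota\pi)},\qquad b^{(\iota)}(t,x)=\sigma_0^2\pi J\,\beta(St/\Delta,\pi Jx+\iota\pi).
\]
Extend the drifts $\Delta$-periodically in time. For small $c_0$ we have $\sigma^{(\iota)}\in\Sigma_s$ and $|b^{(\iota)}|\le CJ\varepsilon\le D$.

The volatilities are even and the drifts are odd about both $0$ and $1$. Folding the corresponding diffusions on $\R/2\Z$ therefore gives reflected diffusions on $[0,1]$ with the same coefficients. In the variable $y=\pi Jx$, the two one-step densities on the circle are $p(y,y')$ and $p(y+\pi,y'+\pi)$.

Start both processes from the uniform law. Since $\Delta\ge1/N$, the total variation distance between the laws of the samples is at most
\[
CNJ\big(\varepsilon^m+S^{-m/2}\big)\le C\,C_0^{1-m}N^{3/2-(m-1)\delta/s}\le\tfrac12
\]
for large $C_0$. On the other hand,
\[
\|\sigma^{(0)}-\sigma^{(1)}\|_{L^1(\II)}\gtrsim\varepsilon\gtrsim\Delta^{s/2}N^{-\delta}.
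\]
The two-point bound completes the proof. \qed

\appendix
\section{Properties of reflected processes with bounded drift}

\begin{proof}[Proof of Lemma \ref{lem:dens}]
For $r>0$ put
\[
\psi(r,w)=\sqrt{w^2+r}+2\sqrt r,\qquad V_\pm(r,w)=\varphi_r(w)\exp\big(\pm(B\psi+2B^2r)\big).
\]
We have $|\psi_w|\le1$, $\psi_r-\frac12\psi_{ww}\ge r^{-1/2}$ and $(w/r)\psi_w\ge|w|/r-r^{-1/2}$. Since
\[
\frac{(\partial_r-\frac12\partial_w^2)V_\pm}{V_\pm}=\pm\Big(B\big(\psi_r-\tfrac12\psi_{ww}+\tfrac wr\psi_w\big)+2B^2\Big)-\frac{B^2\psi_w^2}2
\]
and $|\partial_wV_\pm|\le(|w|/r+B)V_\pm$, it follows that
\[
\pm(\partial_r-\tfrac12\partial_w^2)V_\pm\ge B|\partial_wV_\pm| .
\]
Let $f\ge0$ be continuous, even and $2\Lambda$-periodic, and put $U_\pm(r,\cdot)=V_\pm(r,\cdot)*f$. These functions satisfy the same inequalities. Their spatial derivatives vanish at $0$ and $\Lambda$, and they tend uniformly to $f$ as $r\downarrow0$. It\^o's formula and (\ref{eq:lamperti}) give
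\[
U_-(u,Y_t)\le\E[f(Y_{t+u})|\F_t]\le U_+(u,Y_t).
\]
So the conditional density of $Y_{t+u}$ at $y$ lies between $V_-(u,y-Y_t)$ and $\sum V_+(u,y'-Y_t)$, where the sum runs over $y'\in\pm y+2\Lambda\Z$.

Every such $y'$ satisfies $|y'-Y_t|\ge|y-Y_t|$. A bounded number of them lie within $2\Lambda$ of $Y_t$. For the others, $|y'-Y_t|^2-|y-Y_t|^2\ge\frac34|y'-Y_t|^2$. For $u\le4$, both bounds are therefore $\asymp\varphi_u(y-Y_t)$. Since $F'\asymp1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:visits}]
Put $q=\lceil1/\Delta\rceil$, so that $1\le q\Delta\le2$. If $N<2q$, then $T\le4$ and the bound is trivial. Otherwise, for $0\le j<\lfloor N/(2q)\rfloor$, let $S_j$ count the indices $(2j+1)q\le n<(2j+2)q$ with $X_{n\Delta}\in I$. Let $\E_j$ denote expectation given $\F_{2jq\Delta}$. Lemma \ref{lem:dens} gives
\[
\E_jS_j\ge c_1q|I|,\qquad\E_jS_j^2\lesssim q|I|\Big(1+|I|\sum_{i=1}^q(i\Delta)^{-1/2}\Big)\lesssim q|I|(1+q|I|).
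\]
Take $\lambda=c/(1+q|I|)$ with $c$ small. From $e^{-u}\le1-u+u^2/2$ we get $\E_je^{-\lambda S_j}\le\exp(-\lambda c_1q|I|/2)$. There are at least $N/(4q)$ blocks. With $v=c_1/16$, Markov's inequality gives
\[
\P\Big(\sum_jS_j<vN|I|\Big)\le\exp(-\lambda vN|I|).
\]
Finally, $\lambda N|I|\gtrsim T\wedge N|I|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:real}]
Apply Girsanov's theorem to a reflected Brownian motion on $[0,\Lambda]$. This gives a reflected process $Y$ with unit volatility and drift $\bar\beta(t-n\Delta,Y_{n\Delta},Y_t)$ on the $n$th step. By It\^o's formula, the conditional laws of $Y_{n\Delta+t}$ given $\F_{n\Delta}$ satisfy (\ref{eq:FP}) with $y_0=Y_{n\Delta}$.

Let $\nu_t$ be the difference between this law and $q_t(y)\,dy$, and let $(\mathcal H_t)$ be the Neumann heat semigroup. For a Neumann eigenfunction $f$, (\ref{eq:FP}) is a scalar linear equation. Solving it and using linearity gives, for all cosine polynomials $f$,
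\[
\int f\,d\nu_t=\int_0^t\!\!\int\bar\beta\,(\mathcal H_{t-u}f)'\,d\nu_u\,du .
\]
Cosine polynomials are dense in $C([0,\Lambda])$, and $\|(\mathcal H_uf)'\|_\infty\le u^{-1/2}\|f\|_\infty$. Hence
\[
\|\nu_t\|_{TV}\le\|\bar\beta\|_\infty\int_0^t(t-u)^{-1/2}\|\nu_u\|_{TV}\,du .
\]
Iterating once and applying Gronwall's lemma gives $\nu_t=0$. By the It\^o--Tanaka formula, $X=F_\sigma^{-1}(Y)$ has volatility $\sigma$ and the feedback drift $\sigma(X_t)\bar\beta+\frac12\sigma\sigma'(X_t)$.
\end{proof}

\end{document}
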